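# A spectral threshold beyond error detection in Haar-random quantum codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Under single-qudit depolarizing noise, the density matrix of a Haar-random code has bands of eigenvalues labeled by error weight. We ask how much noise these bands survive. For fixed qudit dimension, any code rate below one and any fixed error rate short of complete depolarization, we find the asymptotic position of each band and its overlap with the errors that label it. The result covers all bands below the hashing weight except the last $O(\log^2N)$, where $N$ is the number of qudits. The bands outlive both error correction and error detection, and are then absorbed one at a time in a cascade of Baik–Ben Arous–Péché transitions. For zero-rate qubit codes, a finite fraction of the bands is lost only above $p\approx0.456$, and the last band is lost at $p_s=(3-\sqrt3)/2\approx0.634$. Below $p_s$ the leading eigenvectors asymptotically span the code space. Above $p_s$ every eigenvector is asymptotically orthogonal to it. Thus $p_s$ is the threshold for virtual distillation of a Haar-random state with unlimited copies. Stabilizer codes have no such transition.

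## I. Introduction

Sommers, Jacoby, Weinstein, Huse and Gopalakrishnan [1] observed that the spectrum of a depolarized Haar-random code is organized into bands. The $w$th band comes from errors of weight $w$, and errors beyond the hashing weight fill a common "reservoir." They identified two thresholds. Error correction fails at the hashing point $p_c$, and postselection on the code space fails at the detection point $p_d$. For zero-rate qubit codes, $p_c\approx0.189$ and $p_d=1/2$.

Both thresholds concern the logical information. Here we ask about the bands themselves. At what error rate does a given band cease to exist? When does the code space disappear from the eigenvectors of the noisy state?

One might expect the answer to be $p_d$, since at zero rate the noise becomes entanglement breaking there. We show that it is strictly larger. To be useful for postselection, a band must stand out against the *height* of the reservoir. To exist, it need only stand out against the *width* of the reservoir, which at strong noise is exponentially smaller.

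This gives two new thresholds. For qudits of dimension $q$, they take a simple form in the variable $u=p/[(q^2-1)(1-p)]$:

$$
u_\times=\sqrt{u_c},\qquad u_s=\sqrt{u_d}. \tag{1}
$$

Between $p_\times$ and $p_s$ the reservoir absorbs the bands in order of decreasing weight. For zero-rate qubit codes the full sequence is as follows.

| Threshold | Value | What happens |
|---|---|---|
| $p_c$ | $0.189$ | error correction fails [1] |
| $p_\times$ | $0.456$ | an extensive number of bands begins to be absorbed |
| $p_d$ | $0.5$ | error detection fails [1] |
| $p_s$ | $0.634$ | the code space is absorbed |

The formulas we obtain are those of a Baik–Ben Arous–Péché (BBP) transition [2,3], and they could be guessed by treating the corrupted codewords as independent vectors. These vectors are far from independent, however. A single random codeword generates $q^{2N}$ of them, and their correlations can create outlying eigenvalues. For example, every qubit state $\psi$ satisfies $E\psi\perp Y^{\otimes N}\bar\psi$ for all Pauli errors $E$ whose weight $w$ has $N-w$ odd (cf. [4]). The corresponding fixed-weight state therefore has a zero eigenvalue, however many errors contribute to it. Most of our proof is devoted to showing that such correlations do not alter the cascade.

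Section II fixes notation. Section III states the main theorem and derives the phase diagram. Section IV treats the code space and the consequences for purification. Section V discusses earlier work and open questions. The two theorems are proved in the Supplemental Material.

## II. Setup

We fix $q\ge2$ and encode $k\ge0$ qudits in $N$. Write $D=q^N$ and $K=q^k$. Throughout, $N\to\infty$, $k/N\to r\in[0,1)$, and $p$ tends to a limit in $(0,p_{\max})$, where $p_{\max}=1-q^{-2}$. Thus $u$ stays away from $0$ and $1$.

Let $V:\mathbb C^K\to\mathbb C^D$ be a Haar-random isometry and $\Pi=VV^\dagger$. Errors $E$ run over the $D^2$ generalized Pauli strings, one for each phase class. There are $\Omega(w)=\binom Nw(q^2-1)^w$ errors of weight $|E|=w$. The depolarized code state and the fixed-weight states are

$$
\rho=\sum_E t_{|E|}\,E\Pi E^\dagger,\qquad t_w=\frac{(1-p)^Nu^w}{K},\qquad
\rho^{(w)}=\frac1{K\Omega(w)}\sum_{|E|=w}E\Pi E^\dagger . \tag{2}
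$$

Let $M_w=K\sum_{j\le w}\Omega(j)$, with $M_w=0$ for $w<0$. The hashing weight $w_c$ is the least $w$ with $M_w\ge D$. It satisfies $w_c/N\to p_c\in(0,p_{\max})$, where

$$
-(1-p_c)\log_q(1-p_c)-p_c\log_q\frac{p_c}{q^2-1}=1-r .
$$

The detection threshold of [1] is given by $1+(q^2-1)u_d=q^{1-r}$.

We define bands by counting, so that the definition does not presuppose gaps. Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $\rho$. For $w<w_c$, *band $w$* consists of the $\lambda_j$ with $M_{w-1}<j\le M_w$. Let $\Lambda_w$ project onto the corresponding eigenvectors, with ties broken arbitrarily. The overlap

$$
O_w=\operatorname{tr}\big[\Lambda_w\rho^{(w)}\big]
$$

is the probability that a random error of weight $w$ takes the code into band $w$.

The reservoir enters through two numbers,

$$
m=\frac KD\sum_{j\ge w_c}\Omega(j)\,t_j,\qquad \sigma^2=\frac KD\sum_{j\ge w_c}\Omega(j)\,t_j^2 . \tag{3}
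$$

A sequence is *negligible* if it decays faster than every power of $N$. A random quantity is $o(1)$ if, for each $\epsilon>0$, the probability that its modulus exceeds $\epsilon$ is negligible. Finally, set

$$
\ell=\lceil(\ln N)^2\rceil,\qquad z=1+(q^2-1)u^2 .
$$

## III. Bands and reservoir

### A. Positions and overlaps

**Theorem 1.** *In the setting of Sec. II, let $s_w=\max(t_w,\sigma)$. Uniformly over $0\le w\le w_c-3\ell$ and over all eigenvalues $\lambda_j$ in band $w$,*

$$
\lambda_j=m+(1+o(1))\Big(s_w+\frac{\sigma^2}{s_w}\Big),\qquad O_w=1-\frac{\sigma^2}{s_w^2}+o(1). \tag{4}
$$

If $t_w/\sigma$ stays above a constant larger than one, the band is *resolved*. It lies at $m+t_w+\sigma^2/t_w$, gaps of order $t_w$ separate it from its neighbors, and it has a finite overlap with errors of weight $w$.

If $t_w\le\sigma$, the band is *absorbed*. It lies within $o(\sigma)$ of the edge $m+2\sigma$, together with all later bands covered by the theorem, and $O_w\to0$.

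The proof also determines where the weight of an absorbed band goes. When $t_w/\sigma\to0$, the distribution of $(\rho-m)/\sigma$, measured as an observable in the state $\rho^{(w)}$, tends to the semicircle law on $[-2,2]$ (Proposition S6).

### B. Phase diagram

Define $p_\times$ and $p_s$ by Eq. (1). Equivalently, $(q^2-1)u^2/z=p_c$ at $p_\times$, and $z=q^{1-r}$ at $p_s$.

**Corollary 2.** *Fix $p$, and let*

$$
x_s(p)=\begin{cases}p_c,&p\le p_\times,\\[4pt] \dfrac{1-r-\log_q z}{2\log_q(1/u)},&p>p_\times.\end{cases} \tag{5}
$$

*Suppose $w\le w_c-3\ell$ and $w/N\to x$. If $x<x_s(p)$, band $w$ is resolved and $O_w\to1$. If $x>x_s(p)$, it is absorbed and $O_w\to0$.*

*Proof.* The terms $\Omega(j)u^{2j}/z^N$ form a binomial distribution with mean $N(q^2-1)u^2/z$. For $p\le p_\times$ this mean is at most $w_c+o(N)$. Since $K\Omega(w_c)=De^{o(N)}$, Eq. (3) then gives $\sigma=t_{w_c}e^{o(N)}$. For $p>p_\times$ the range $j\ge w_c$ carries almost all of the distribution, so

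$$
\sigma^2/t_0^2=(1+o(1))\,q^{k-N}z^N . \tag{6}
$$

In both cases $\ln(t_w/\sigma)=N(x_s-x)\ln(1/u)+o(N)$, and Theorem 1 applies. ∎

The function $x_s$ is continuous at $p_\times$ and changes sign at $p_s$. In particular $p_\times<p_s$. For zero-rate qubit codes, $x_s\approx0.185$, $0.161$ and $0.096$ at $p=0.5$, $0.55$ and $0.6$. At the detection threshold, more than 97% of the bands are therefore still resolved.

## IV. The code space past detection

### A. The spectral threshold

The last band to be absorbed is $w=0$. In terms of the Rényi entropies $H_\alpha(p)$ of the single-qudit error distribution, the condition $z=q^{1-r}$ reads

$$
2H_\infty(p_s)-H_2(p_s)=1-r,
$$

to be compared with $H_\infty(p_d)=1-r$.

**Theorem 3.** *In the setting of Sec. II:*

1. *For fixed $p<p_s$, $\ \|\Lambda_0-\Pi\|=o(1)$.*
2. *For fixed $p>p_s$, $\ \max_\phi\|\Pi\phi\|=o(1)$, where $\phi$ ranges over all unit eigenvectors of $\rho$.*
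3. *For fixed $k$ and $p=p_s+\xi/N$ with $\xi$ fixed,*

$$
O_0=\max\big(0,\,1-q^ke^{\kappa\xi}\big)+o(1),\qquad \kappa=\frac{d\ln z}{dp}\Big|_{p_s}. \tag{7}
$$

*For zero-rate qubit codes, $p_s=(3-\sqrt3)/2$ and $\kappa=2+4/\sqrt3$.*

The transition thus has width $1/N$, and its scaling function has a kink.

### B. Purification from many copies

Take $k=0$, so that $\Pi$ is a Haar-random pure state. Virtual distillation [5] uses many copies of $\rho$ to access $\rho^\alpha/\operatorname{tr}\rho^\alpha$, which is also the softly postselected state of [1]. By part 1 of Theorem 3, the limit $\alpha\to\infty$ has fidelity $1-o(1)$ with $\Pi$ for every $p<p_s$.

For $p>p_s$, no basis-independent protocol succeeds. Let $\Gamma$ be a completely positive map from $n$ copies to one copy, satisfying $\Gamma(U^{\otimes n}\cdot U^{\dagger\otimes n})=U\Gamma(\cdot)U^\dagger$ for all unitaries $U$ on $\mathbb C^D$. This allows postselection and any value of $n$. Taking $U=e^{i\tau\rho}$ shows that $\Gamma(\rho^{\otimes n})$ commutes with $\rho$. After normalization it is a mixture of eigenvectors of $\rho$, so by part 2 its fidelity with $\Pi$ is $o(1)$.

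These statements concern unlimited copies and say nothing about cost. The obstruction does not apply to protocols that use knowledge of the noise, such as tomography followed by inversion of the channel.

### C. Stabilizer codes

Depolarization multiplies a Pauli string $P$ by $\mu^{|P|}$, where $\mu=1-p/p_{\max}$. A stabilizer code with group $\mathcal S$ therefore has $\rho=D^{-1}\sum_{P\in\mathcal S}\mu^{|P|}P$. All coefficients are positive, so the code space is exactly the top eigenspace for every $p<p_{\max}$.

Haar-random codes and random stabilizer codes share the thresholds $p_c$ and $p_d$ [1]. The threshold $p_s$ distinguishes them.

## V. Discussion

The bands of a decohered Haar-random code are governed by the single ratio $t_w/\sigma$. This ratio fixes their positions and overlaps, and it produces a sequence of transitions that ends strictly beyond the detection threshold.

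### A. Relation to other works

The band picture and the estimate $\lambda\approx m+t_w$ are due to [1], where a second-order perturbative argument supports them for $p<p_c$ and $w_c-w\gtrsim\sqrt N$. The expansion parameter of that argument, summed over reservoir errors with their full multiplicities, is our $\sigma^2/t_w^2$. Theorem 1 proves the band picture where this parameter is small and also covers the regime where it is not.

Ma, Tan and Wright [6] proved that corrupted codewords are approximately orthonormal when they are sufficiently fewer than $D$. We rederive a weak form of this for the low-weight errors. Their theorem does not cover the reservoir, which contains far more than $D$ vectors.

Koczor [7] studied the mismatch between an ideal state and the dominant eigenvector of its noisy version. His Theorem 1 makes the mismatch small when the weight of the ideal state greatly exceeds every eigenvalue of the remainder, which fails past $p_d$. Raghoonanan and Byrnes [8] found a purification threshold of $3/4$ for a family of product qubit states. Theorem 3 shows that the threshold for a typical state is lower.

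The functional forms in Eq. (4) are known from low-rank perturbations of random matrices that are independent of the perturbation [3]. Here the perturbation and the bulk are built from the same codewords. Matrix chaos inequalities [9] bound quadratic Gaussian matrices up to constant or logarithmic factors, and their "flattenings" correspond to the kernels used below. Equations (4) and (7) require the sharp constant.

Representing Gaussians by bosons is classical, as is representing a semicircular variable by a shift [10]. Bosonic representations have recently been used for sharp norm bounds on matrices that are linear in Gaussians, including the SYK model [11,12]. The step specific to our problem is Lemma S4. It shows that the quadratic reservoir acts as a shift on a given band once the bands above it have been projected out.

### B. Generalizations

Theorem 1 leaves out the last $3\ell$ bands below $w_c$. It also does not resolve the shape of an individual band, for which [1] proposes a Marchenko–Pastur law.

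Other Pauli channels can show a further phase. The qubit channel that applies $I$, $X$ and $Z$ with probability $1/3$ each equals transposition followed by depolarization at $p=1/2$. By Theorem 3, its action on a zero-rate Haar-random code has leading eigenvectors that asymptotically span the *complex conjugate* code. The phase diagram for general local noise remains open, as does the circuit depth at which a random encoder acquires the threshold $p_s$.

---

# Supplemental Material

The proof has five parts.

- Section S1 splits the errors into light and heavy ones and collects counting estimates.
- Section S2 replaces the code by a Gaussian matrix and represents it with bosons.
- Section S3 proves the shift relations.
- Section S4 returns to the Haar measure and finds the line shape of a band.
- Section S5 proves Theorems 1 and 3.

## S1. Light and heavy errors

Statements about random matrices are understood to hold outside an event of negligible probability. It suffices to prove them for an arbitrary deterministic sequence $w=w(N)$. Uniformity then follows by choosing the worst sequence and taking a union bound over at most $N$ weights. We may also pass to subsequences, so we assume that bounded parameters converge and that each case distinction below is resolved in the same way for all $N$.

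In Secs. S1–S4 we fix $0\le w\le w_c-2\ell$ and put

$$
s=\max(t_w,\sigma),\qquad h=\sigma/s,\qquad v=t_w/s,\qquad W=w+\ell .
$$

The *light* errors are $\mathcal L=\{E:|E|\le W\}$. Write $t(E)=t_{|E|}$, and let $f=t\,1_{\mathcal L^c}$ be the heavy part. For a real function $g$ on errors, define

$$
\langle g\rangle=\frac KD\sum_Eg(E),\qquad \Phi_g(Y)=\sum_Eg(E)\,EYE^\dagger,\qquad \Phi_g(P)=D\,\hat g(P)\,P,
$$

where $P$ is a Pauli string. Orthogonality of characters gives $\sum_P|\hat g(P)|^2=\sum_Eg(E)^2$. For the depolarizing weights,

$$
\hat t(P)=\frac{\mu^{|P|}}{KD},\qquad \langle t\rangle=\frac1D,\qquad
\langle t^2\rangle=\frac KD\,t_0^2z^N=\frac{[1+(q^2-1)\mu^2]^N}{KD^3}. \tag{S1}
$$

We call the reservoir *narrow* if $\sigma\le u^{\ell/2}t_w$, and *wide* otherwise.

**Lemma S1.**

(a) *The quantities $K|\mathcal L|/D$, $\ K\Omega(W+1)/D$, $\ t_W/s$, $\ (\langle f\rangle-m)/s$ and $(\langle f^2\rangle-\sigma^2)/s^2$ are negligible.*

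(b) *In the wide case, $\langle t^21_{\mathcal L}\rangle/s^2$ and $\langle t^2\rangle/s^2-h^2$ are negligible.*

(c) *For large $N$, $\ D^{-1}\big\|\sum_Ef(E)\,E\otimes E^\dagger\big\|\le2t_W$.*

*Proof.* (a) Since $p_c<p_{\max}$, the ratio $\Omega(j+1)/\Omega(j)=(q^2-1)(N-j)/(j+1)$ exceeds a constant larger than one for all $j\le w_c$. Together with $M_{w_c-1}<D$ and $W\le w_c-\ell$, this gives the first two claims. The others follow from $t_W=u^\ell t_w$ and

$$
0\le\langle f\rangle-m\le t_W,\qquad 0\le\langle f^2\rangle-\sigma^2\le t_W^2 .
$$

(b) The sequence $e_j=K\Omega(j)t_j^2/D$ is log-concave. In the wide case,

$$
\sum_{j\ge w_c}e_j=\sigma^2>u^{-\ell}t_W^2\ge u^{-\ell}e_W .
$$

As $u^{-\ell}>N+1$, some $j>W$ has $e_j>e_W$. Hence $e_j\le e_W$ for all $j\le W$, and $\langle t^21_{\mathcal L}\rangle\le(N+1)u^\ell\sigma^2$. The second claim now follows from (a).

(c) The numbers $K\Omega(j)t_j$ are the binomial probabilities with mean $pN$. If $pN\le W$, they decrease for $j>W$. The triangle inequality then gives the bound $N\Omega(W+1)t_{W+1}/D\le t_W$.

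If $pN>W$, they increase for $j\le W$, so $D^{-1}\sum_{\mathcal L}t(E)\le(N+1)\Omega(W)t_W/D\le t_W$. It remains to bound the sum over all errors. On one site,

$$
\sum_Eu^{|E|}E\otimes E^\dagger=(1-u)+qu\,\mathrm{SWAP}, \tag{S2}
$$

which has norm $1+(q-1)u$. Therefore

$$
\Big\|\sum_Et(E)\,E\otimes E^\dagger\Big\|=t_W\,\Psi(u),\qquad \Psi(u)=u^{-W}[1+(q-1)u]^N .
$$

The function $\Psi$ is convex in $\ln u$, and $\Psi(1)=D$. The condition $pN>W$ means $u>u_0:=W/[(q^2-1)(N-W)]$. The largest term of $\sum_j\Omega(j)u_0^j$ has $j=W$, so

$$
\Psi(u_0)\le u_0^{-W}\sum_j\Omega(j)u_0^j\le(N+1)\Omega(W)\le D .
$$

Convexity gives $\Psi(u)\le D$, which proves (c). ∎

## S2. Bosonic representation

Let $G$ be a $D\times K$ matrix of independent complex Gaussians of variance $1/D$. Introduce bosonic modes $a_{i\alpha},b_{i\alpha}$ and identify

$$
G_{i\alpha}=D^{-1/2}(a_{i\alpha}+b_{i\alpha}^\dagger).
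$$

These operators and their adjoints all commute. By Wick's theorem, their vacuum expectations equal the Gaussian expectations.

All operators below are matrices whose entries are polynomials of bounded degree in the modes. Let $\|Y\|_n$ be the norm of $Y$ restricted to states with at most $n$ bosons. We call $Y$ *tame* if $\|Y\|_n$ is polynomially bounded in $N$ whenever $n$ is. We write $Y\approx Y'$ if $\|Y-Y'\|_n$ is negligible for all such $n$. The relation $\approx$ is preserved by adjoints and by multiplication with tame operators.

Consider a normal-ordered term $Y=\sum_{x,y}Y_{xy}\,d^\dagger_{x_1}\cdots d^\dagger_{x_i}d_{y_1}\cdots d_{y_j}$, where the $d$'s are modes. Its *kernel* is the finite matrix $\hat Y=\sum_{x,y}Y_{xy}\otimes|x\rangle\langle y|$. The map $\phi\mapsto\sum_y|y\rangle\otimes d_y\phi$ has norm at most $\sqrt n$ on $n$-boson states. Applying this bound once for each mode operator gives

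$$
\|Y\|_n\le(n+i)^{(i+j)/2}\,\|\hat Y\|. \tag{S3}
$$

In particular, a term with negligible kernel is $\approx0$.

**Lemma S2.** *Let $Z$ be a matrix with at most $D$ columns whose entries are polynomials of bounded degree in $G$ and $\bar G$. Then $\|Z\|\le(1+N^{-1/2})\|Z\|_{N^3}$ outside an event of negligible probability. Moreover, $\mathbb E\|Z\|\le2\|Z\|_{N^3}$ for large $N$.*

*Proof.* For large $N$, applying $2N^2$ factors of $Z$ or $Z^\dagger$ to the vacuum never creates more than $N^3$ bosons. Hence

$$
\mathbb E\|Z\|^{2N^2}\le\mathbb E\operatorname{tr}(Z^\dagger Z)^{N^2}\le D\,\|Z\|_{N^3}^{2N^2}.
$$

Markov's and Jensen's inequalities give the two claims. ∎

The light and heavy errors are described respectively by

$$
A=\sum_{E\in\mathcal L}\langle E|\otimes EG:\ \mathbb C^{\mathcal L}\otimes\mathbb C^K\to\mathbb C^D,\qquad
X=\frac{\Phi_f(GG^\dagger)-\langle f\rangle}{s}.
$$

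Define the creation operators

$$
L=\frac1{\sqrt D}\sum_{E\in\mathcal L,\,i,\alpha}E|i\rangle\langle E,\alpha|\;b^\dagger_{i\alpha},\qquad
C_g=\frac1D\sum_{i,j,\alpha}\Phi_g(|i\rangle\langle j|)\;b^\dagger_{i\alpha}a^\dagger_{j\alpha}.
$$

The kernel $\hat L$ sends $|E,\alpha\rangle$ to

$$
|E,\alpha\rangle\!\rangle=D^{-1/2}\sum_iE|i\rangle\otimes|i\alpha\rangle .
$$

As $E$ ranges over all errors, these vectors form an orthonormal basis of $\mathbb C^D\otimes\mathbb C^{DK}$. Expanding $|i\rangle\langle j|$ in Pauli strings gives

$$
\hat C_g=\sqrt{K/D}\,\sum_P\hat g(P)\,P\otimes|\tilde P\rangle,\qquad
|\tilde P\rangle=(KD)^{-1/2}\sum_{i,j,\alpha}\overline{P_{ij}}\,|i\alpha,j\alpha\rangle. \tag{S4}
$$

The vectors $|\tilde P\rangle$ are orthonormal, so $\|\hat C_g\|^2=\langle g^2\rangle$.

Set $c=0$ in the narrow case and $c=C_t/s$ in the wide case. Both $L$ and $c$ are tame.

**Lemma S3.** *$A\approx L$, $\ L^\dagger L\approx1$, and $X\approx c+c^\dagger$.*

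*Proof.* The operator $A-L$ is obtained from $L$ by replacing $b^\dagger$ with $a$. Its kernel, multiplied on the right by its adjoint, equals $K|\mathcal L|/D$ times the identity.

Normal ordering $L^\dagger L$ gives the identity plus one further term. The kernel of that term is an $|\mathcal L|\times|\mathcal L|$ block matrix with blocks $D^{-1}(E^\dagger F)^T\otimes\mathrm{SWAP}_K$, so its norm is at most $|\mathcal L|/D$. Lemma S1(a) gives the first two claims.

Normal ordering $X$ gives

$$
sX=C_f+C_f^\dagger+\frac1D\sum_{i,j,\alpha}\Phi_f(|i\rangle\langle j|)\big(b^\dagger_{i\alpha}b_{j\alpha}+a^\dagger_{j\alpha}a_{i\alpha}\big). \tag{S5}
$$

The $b^\dagger b$ term has kernel $\sum_{E,\alpha}f(E)|E,\alpha\rangle\!\rangle\langle\!\langle E,\alpha|$, of norm at most $t_W$. The $a^\dagger a$ term has kernel $D^{-1}\sum_Ef(E)(E\otimes E^\dagger)\,\mathrm{SWAP}\otimes1_K$, of norm at most $2t_W$ by Lemma S1(c).

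Finally, $C_f/s\approx c$. In the narrow case this holds because $\langle f^2\rangle/s^2$ is negligible. In the wide case it follows from $C_t-C_f=C_{t1_{\mathcal L}}$ and Lemma S1(b). ∎

## S3. Shift relations

Choose an integer $w_0$ with $w-\ell\le w_0\le w$. The subscripts $<$, $\ge$ and $w$ will denote restrictions to light errors of weight less than $w_0$, at least $w_0$, and exactly $w$. The first set is empty if $w_0\le0$. Put

$$
Q=1-L_<L_<^\dagger .
$$

By Lemma S3, $Q^2\approx Q$, $\ L_<^\dagger Q\approx0$ and $QL_\ge\approx L_\ge$.

**Lemma S4.** *$L^\dagger cQ\approx0$ and $c^\dagger cQ\approx h^2Q$.*

*Proof.* In the narrow case $c=0$ and $h$ is negligible. We therefore assume the wide case.

*The role of $Q$.* Let $Y$ be a normal-ordered term with bounded kernel that annihilates exactly one boson, of type $b$. The projector $\pi=\hat L_<\hat L_<^\dagger$ selects the basis vectors $|F,\alpha\rangle\!\rangle$ with $|F|<w_0$. The part of $Y$ with kernel $\hat Y\pi$ factors as a tame creation term times $L_<^\dagger$, and $L_<^\dagger Q\approx0$. Thus

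$$
\|\hat Y(1-\pi)\|\text{ negligible}\quad\Longrightarrow\quad YQ\approx0. \tag{S6}
$$

*First relation.* Normal ordering $L^\dagger C_t$ gives two terms. The contracted term is

$$
D^{-1/2}\sum_{E\in\mathcal L,\,j,\alpha}t(E)\,|E,\alpha\rangle\langle j|E^\dagger\;a^\dagger_{j\alpha}.
$$

Its kernel has squared norm $\langle t^21_{\mathcal L}\rangle$, which is negligible relative to $s^2$.

By (S4), the kernel $\hat Y$ of the uncontracted term satisfies

$$
\hat Y^\dagger\hat Y=\frac KD\sum_P\hat t(P)^2\,(P^\dagger\otimes1)\,\hat L\hat L^\dagger\,(P\otimes1).
$$

This matrix is diagonal in the basis $|F,\alpha\rangle\!\rangle$. Its eigenvalue is $\langle t^2\rangle\Pr[\,|PF|\le W\,]$, where $P$ is drawn with probability proportional to $\mu^{2|P|}$.

The sites of $P$ are independent. Each is uniform over all $q^2$ Paulis with probability $\eta=q^2\mu^2/[1+(q^2-1)\mu^2]$, and is the identity otherwise. So $|PF|$ is a sum of independent indicators with mean $(1-\eta)|F|+\eta\,p_{\max}N$. For $|F|\ge w-\ell$ this mean exceeds $W$ by a constant times $N$, because $w\le w_c$ and $p_c<p_{\max}$. Hoeffding's inequality makes the probability exponentially small, and (S6) proves the first relation.

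*Second relation.* Normal ordering $C_t^\dagger C_t$ gives four terms.

(i) Contracting both bosons gives the scalar $\langle t^2\rangle$. By Lemma S1(b), $\langle t^2\rangle/s^2\approx h^2$.

(ii) Contracting only $b$ gives the kernel $D^{-1}\sum_Et(E)^2(E\otimes E^\dagger)\,\mathrm{SWAP}\otimes1_K$. By (S2) with $u^2$ in place of $u$, its norm is

$$
\frac{\langle t^2\rangle}K\left(\frac{1+(q-1)u^2}{1+(q^2-1)u^2}\right)^{N}.
$$

This is exponentially small relative to $\langle t^2\rangle$.

(iii) Contracting neither boson gives the kernel

$$
\frac KD\sum_{P,P'}\hat t(P)\hat t(P')\,P^\dagger P'\otimes|\tilde P'\rangle\langle\tilde P| .
$$

Write $P^\dagger P'=\chi(P,P')P'P^\dagger$, where $\chi$ is a phase. Conjugating by $\sum_PP\otimes|\tilde P\rangle\langle\tilde P|$ removes the Pauli operators. What remains is the scalar matrix $(K/D)\,\hat t(P)\hat t(P')\chi(P,P')$, whose Hilbert–Schmidt norm is $\langle t^2\rangle$.

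This matrix is proportional to the $N$th tensor power of a $q^2\times q^2$ matrix. The latter is invertible, being a character table with nonzero row and column weights, so its operator norm is strictly below its Hilbert–Schmidt norm. The kernel is therefore exponentially small relative to $\langle t^2\rangle$.

(iv) Contracting only $a$ gives the kernel

$$
D^{-2}\sum_{E,E'}t(E)t(E')\,EE'^\dagger\otimes(E^\dagger E')^T\otimes1_K .
$$

It acts on the vectors $|F,\alpha\rangle\!\rangle$ by $F\mapsto D^{-2}\sum t(E)t(E')\,EE'^\dagger FE^\dagger E'$. On one site, write $u^{|E|}=(1-u)\delta_{E,1}+u$ and use $\sum_EEYE^\dagger=q\operatorname{tr}(Y)\,1$. This gives

$$
\sum_{E,E'}u^{|E|+|E'|}EE'^\dagger FE^\dagger E'=\big[(1-u)^2+q^2u^2\big]F+2qu(1-u)\operatorname{tr}(F)\,1 .
$$

The kernel is thus diagonal, with eigenvalues

$$
\delta(F)=t_0^2D^{-2}\,d_0^{\,N-|F|}d_1^{\,|F|},\qquad d_1=(1-u)^2+q^2u^2,\qquad d_0=d_1+2q^2u(1-u).
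$$

Direct expansion shows that

$$
qz-d_0=(q-1)[1-(q+1)u]^2\ge0,\qquad q^2-d_0=(q^2-1)(1-u)^2>0 .
$$

The first identity and (S1) give $\delta(F)\le\langle t^2\rangle(d_1/d_0)^{|F|}$. If $w_0\ge\ell$, this is negligible relative to $s^2$ for $|F|\ge w_0$. If $w_0<\ell$, then $w<2\ell$ and $t_0\le u^{-2\ell}s$. In that case $\delta(F)\le s^2u^{-4\ell}(d_0/q^2)^N$ for every $F$, which is negligible relative to $s^2$ by the second identity. In both cases (S6) removes this term. ∎

The factor $Q$ is needed. For instance, at $k=0$ and $p=p_d$, the eigenvalue $\delta(1)$ in (iv) equals the main term (i).

Put $\gamma=cQ$. Lemma S4 gives

$$
L^\dagger\gamma\approx0,\qquad Q\gamma\approx\gamma,\qquad\gamma^\dagger\gamma\approx h^2Q,\qquad QXQ\approx\gamma+\gamma^\dagger. \tag{S7}
$$

## S4. The line shape of a band

Write $G=VS^{1/2}$ with $S=G^\dagger G$. Then $V$ is a Haar isometry independent of $S$, and we use it to define the code. Let $\tilde A$ be $A$ with $V$ in place of $G$. Let $T$ be the diagonal matrix $t(E)/s$ on light errors. Then

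$$
\Theta:=\frac{\rho-m}s=\tilde X+\tilde AT\tilde A^\dagger,\qquad\tilde X=\frac{\Phi_f(\Pi)-m}s,\qquad\rho^{(w)}=\frac{\tilde A_w\tilde A_w^\dagger}{K\Omega(w)} .
$$

**Lemma S5.** *The norms $\|A^\dagger A-1\|$, $\|\tilde A-A\|$ and $\|\tilde X-X\|$ are negligible, and $\|\tilde X\|\le N^4$.*

*Proof.* The first claim follows from Lemmas S2 and S3. Since $S$ is a diagonal block of $A^\dagger A$, the norm $\|S-1\|$ is negligible. The second claim then follows from $\tilde A=A(1\otimes S^{-1/2})$.

For the third, put $\Phi^\circ(Y)=\Phi_f(Y)-\langle f\rangle\operatorname{tr}(Y)/K$. Then

$$
s(X-\tilde X)=(m-\langle f\rangle)+\frac{\langle f\rangle}K\operatorname{tr}(S-1)+\Phi^\circ\big(V(S-1)V^\dagger\big).
$$

The first term is handled by Lemma S1(a).

The second term has mean zero and variance $\langle f\rangle^2/(KD)$. In the narrow case, Cauchy–Schwarz bounds this by $\langle f^2\rangle$. In the wide case it is at most $1/(KD^3)$, which by (S1) is exponentially smaller than $\langle t^2\rangle$. Either way, the variance is negligible relative to $s^2$.

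For the third term, let $G'$ consist of the first $K'\le K$ columns of $G$, and let $\Pi'$ project onto their span. Then $\mathbb E[G'G'^\dagger\mid\Pi']=\Pi'$, so Jensen's inequality gives

$$
\mathbb E\|\Phi^\circ(\Pi')\|\le\mathbb E\big\|\Phi_f(G'G'^\dagger)-\langle f\rangle K'/K\big\|=O(N^3s).
$$

The last step uses (S3), (S5) and Lemma S2, since the kernel bounds for (S5) remain valid with fewer columns.

Now condition on $S$ and absorb its eigenbasis into $V$. The diagonal matrix $S-1$ is $\|S-1\|$ times a convex combination of diagonal sign matrices. After conjugation by $V$, each sign matrix is a difference of two Haar-distributed projectors of rank at most $K$. The conditional expected norm of the third term is therefore $O(N^3s\|S-1\|)$. Markov's inequality completes the third claim.

Finally, $\|X\|=O(N^3)$ by (S3), (S5) and Lemma S2. ∎

Let $J$ be the tridiagonal matrix on sites $0,1,2,\dots$ with hopping amplitude $h$ and a potential $v$ on site $0$. Let $\nu$ be its spectral measure at site $0$, at the limiting values of $h$ and $v$. Its Stieltjes transform is $[\zeta-v-\tfrac12(\zeta-\sqrt{\zeta^2-4h^2})]^{-1}$, so

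$$
d\nu(y)=\frac{\sqrt{4h^2-y^2}}{2\pi(h^2+v^2-vy)}\,1_{|y|<2h}\,dy+1_{v>h}\Big(1-\frac{h^2}{v^2}\Big)\delta_{v+h^2/v}. \tag{S8}
$$

**Proposition S6.** *Let $w\le w_c-2\ell$, and let $g$ be a continuous function on $\mathbb R$ vanishing at infinity. Then:*

(a) *$\lambda_{M_{w-1}+1}\le m+s(1+h^2+o(1))$.*

(b) *$\operatorname{tr}[\rho^{(w)}g(\Theta)]=\int g\,d\nu+o(1)$.*

(c) *If $\lim v>0$, or if $w=0$, then $\big\|\tilde A_w^\dagger g(\Theta)\tilde A_w-\int g\,d\nu\big\|=o(1)$.*

*Proof.* The subspace $\mathcal K=\ker\tilde A_<^\dagger$ has codimension $M_{w_0-1}$. Let $\Theta_{\mathcal K}$ be the compression of $\Theta$ to $\mathcal K$, extended by zero when necessary. For a deterministic matrix $T'$ of polynomially bounded norm, define

$$
Z(T')=(1-A_<A_<^\dagger)\,X\,(1-A_<A_<^\dagger)+A_\ge T'A_\ge^\dagger\ \approx\ \gamma+\gamma^\dagger+L_\ge T'L_\ge^\dagger .
$$

This is a polynomial in $G$ and $\bar G$. By Lemma S5, the projector onto $\mathcal K$ differs negligibly from $1-A_<A_<^\dagger$. Hence $\|\Theta_{\mathcal K}-Z(T_\ge)\|$ is negligible whenever $\|T_\ge\|$ is polynomially bounded.

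(a) Take $w_0=w$. Then $T_\ge\le1$, so $Z(T_\ge)\le Z(1)$. From (S7),

$$
(1+h^2)Q-Z(1)\approx(1-LL^\dagger-\gamma)^\dagger(1-LL^\dagger-\gamma),
$$

$$
(1+h^2)Q+Z(1)\approx(Q+\gamma)^\dagger(Q+\gamma)+L_\ge L_\ge^\dagger .
$$

Both right sides are positive semidefinite, and $Q\le1$. The compression of $Z(1)$ to at most $2N^3$ bosons therefore has norm at most $1+h^2+o(1)$. Since $Z(1)$ has bounded degree, the same bound holds for $\|Z(1)\|_{N^3}$. Lemma S2 gives $\Theta_{\mathcal K}\le1+h^2+o(1)$, and the min–max principle gives (a).

(b, c) Take $w_0=w-\lceil10\ln N/\ln(1/u)\rceil$. Then $\|T_\ge\|=O(N^{10})$ and $T_<\ge vN^{10}$. Write $Z=Z(T_\ge)$ and $Y_j=\gamma^jL_w$. For fixed $j$, the relations (S7) give

$$
ZY_0\approx Y_1+vY_0,\qquad ZY_j\approx Y_{j+1}+h^2Y_{j-1}\quad(j\ge1),\qquad L_w^\dagger Y_j\approx\delta_{j0}.
$$

These recursions generate the moments of $J$, so $A_w^\dagger Z^nA_w\approx\langle0|J^n|0\rangle$ for each fixed $n$. By Lemmas S2 and S5,

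$$
\Big\|\tilde A_w^\dagger\Theta_{\mathcal K}^n\tilde A_w-\int y^n\,d\nu\Big\|=o(1).
$$

The measure $\nu$ is compactly supported, so it is determined by its moments. Apply the method of moments to the spectral measures of $\Theta_{\mathcal K}$ in the vectors $\tilde A_w\phi$, uniformly over unit vectors $\phi$. This gives the same norm convergence for every bounded continuous function of $\Theta_{\mathcal K}$.

It remains to restore $\mathcal K^\perp$. For $w=0$ this space is trivial and we are done. Otherwise, decompose along $\mathcal K^\perp\oplus\mathcal K$:

$$
\Theta=\begin{pmatrix}\Theta_\perp&B\\B^\dagger&\Theta_{\mathcal K}\end{pmatrix}.
$$

Lemma S5 gives $\|B\|\le2N^4$ and $\Theta_\perp\ge vN^{10}/2-N^4$. Fix a nonreal $\zeta$ and put $R=(\zeta-\Theta_{\mathcal K})^{-1}$ on $\mathcal K$. Block inversion gives

$$
(\zeta-\Theta)^{-1}-0\oplus R=\begin{pmatrix}1\\RB^\dagger\end{pmatrix}\big(\zeta-\Theta_\perp-BRB^\dagger\big)^{-1}\begin{pmatrix}1&BR\end{pmatrix}.
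$$

This difference has norm at most $2/|\operatorname{Im}\zeta|$. Its rank is at most $M_{w_0-1}$, which is $o(K\Omega(w))$ because $w-w_0\to\infty$. Since $\|\rho^{(w)}\|\le2/(K\Omega(w))$, its trace against $\rho^{(w)}$ is $o(1)$. This proves (b) for $g(y)=(\zeta-y)^{-1}$.

If $\lim v>0$, the middle factor has norm $O(N^{-10})$ and each outer factor has norm $O(N^4)$. The difference is then $O(N^{-2})$ in norm, which proves (c) for the same $g$. Linear combinations of these functions are uniformly dense among continuous functions vanishing at infinity, so (b) and (c) follow. ∎

## S5. Proofs of the theorems

**Proof of Theorem 1.** Let $w\le w_c-3\ell$. Note that $s_w+\sigma^2/s_w=s(1+h^2)$. Proposition S6(a) gives the upper bound in Eq. (4) for every eigenvalue in band $w$. For the lower bound and the overlap we distinguish two cases.

*Case $\lim h<1$.* For every weight $j\le w$ we have $s_j=t_j$ and $\sigma/t_j\le h$. The measure (S8) for weight $j$ therefore has an isolated atom whose mass is bounded below.

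Apply Proposition S6(c) at weight $j$, with $g$ a narrow bump around that atom. The matrix $\tilde A_j^\dagger g(\Theta)\tilde A_j$ is invertible, so $g(\Theta)$ has rank at least $K\Omega(j)$. Thus, for any fixed $\epsilon>0$, each window

$$
m+(1\pm\epsilon)\,(t_j+\sigma^2/t_j),\qquad j\le w,
$$

contains at least $K\Omega(j)$ eigenvalues of $\rho$.

Since $t_j\ge\sigma$, successive values of $t_j+\sigma^2/t_j$ differ by a factor of at least $(u+u^{-1})/2>1$. For small $\epsilon$ the windows are therefore disjoint. Adding the counts gives $\lambda_{M_w}\ge m+(1-\epsilon)s(1+h^2)$, which is the required lower bound.

The same count places all earlier bands above band $w$ by a gap of order $s$. Proposition S6(a) at weight $w+1$ places all later eigenvalues below it by a gap of order $s$. Here we use that $s_{w+1}/s=\max(u,h)$ stays below one, and that $x+h^2/x$ is strictly increasing for $x>h$.

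Hence $\Lambda_w=g(\Theta)$ for a fixed narrow bump $g$ equal to one near the atom. Proposition S6(b) gives $O_w=1-h^2+o(1)$.

*Case $\lim h=1$.* Apply Proposition S6(b) at weight $w'=w+\ell\le w_c-2\ell$. There $t_{w'}/\sigma\to0$, so the limiting measure is the semicircle on $[-2,2]$.

For each $\epsilon>0$, the spectral projector of $\rho$ onto eigenvalues above $m+(2-\epsilon)\sigma$ therefore has expectation bounded below in the state $\rho^{(w')}$. Since $\|\rho^{(w')}\|\le2/(K\Omega(w'))$, its rank is at least a constant times $K\Omega(w')$. This exceeds $M_w$ for large $N$, which proves the lower bound.

All eigenvalues of $\Theta$ in band $w$ are thus $2+o(1)$. It follows that $\Lambda_w\le g(\Theta)$ for any fixed nonnegative bump $g$ equal to one near $2$. In this case (S8) has no atom. Proposition S6(b) with arbitrarily narrow bumps gives $O_w=o(1)$. ∎

**Proof of Theorem 3.** Take $w=0$, so that $\tilde A_w=V$.

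1. For $p<p_s$, the proof of Corollary 2 gives $h\to0$. We showed above that $\Lambda_0=g(\Theta)$ for a bump $g$ around the atom. Proposition S6(c) then gives $\|V^\dagger\Lambda_0V-1\|=o(1)$. The projectors $\Lambda_0$ and $\Pi$ have equal rank, so $\|\Lambda_0-\Pi\|=\|(1-\Lambda_0)V\|=o(1)$.

2. For $p>p_s$, Eq. (6) gives $v\to0$, so $\nu$ is the semicircle on $[-2,2]$. Fix $\epsilon>0$. Choose finitely many nonnegative bumps, each with $\int g\,d\nu\le\epsilon$, such that at every point of $[-3,3]$ one of them equals one. Add one more nonnegative continuous function that vanishes on $[-2,2]$ and equals one outside $[-3,3]$. Proposition S6(c) applies to this last function through $1-g$.

   Any unit eigenvector $\phi$ satisfies $\phi\phi^\dagger\le g(\Theta)$ for some member $g$ of this finite family. Therefore $\|\Pi\phi\|^2\le\|V^\dagger g(\Theta)V\|\le\epsilon+o(1)$.

3. For fixed $k$ we have $z=q$ at $p_s$. With $p=p_s+\xi/N$, Eq. (6) gives $\sigma^2/t_0^2\to q^ke^{\kappa\xi}$, and Theorem 1 gives Eq. (7).

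For qubits, $z=2$ means $u=1/\sqrt3$, so $p_s=(3-\sqrt3)/2$ and $\kappa=u/(1-p_s)^2=2+4/\sqrt3$. ∎
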